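\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof that the Binary Tree Mechanism is Optimal\\ for Private Continual Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private continual counting, a mechanism publishes all prefix sums of a stream of $n$ bits under differential privacy. Bairaktari, Dahl and Larsen showed that the expected $\ell_\infty$ error must be $\Omega(\log^{3/2}(n)/\max\{\eps,\delta\})$ under approximate DP and $\Omega(\log^2(n)/\eps)$ under pure DP. Harrison and Leeman gave a shorter argument. Both proofs lay a tree over the stream, track the error along it, and build an attack from local comparisons.

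We give a simpler proof of both bounds, for the full range of parameters, that uses no tree. We flip one random bit, cut the time axis wherever the error exceeds a falling threshold, and follow the piece containing the flipped bit. A second-moment calculation shows that this piece typically needs $\Omega(\log^{3/2}n)$ rounds to shrink to a single step. The pure-DP bound follows from the same construction in a few more lines.
\end{abstract}

\section{Introduction}

Why should it cost $\log^{3/2}n$ in error to release $n$ running counts privately? In \emph{private continual counting}~\cite{DNPR10,CSS10}, one sensitive bit arrives at each of $n$ time steps, and after each step we publish an estimate of the number of ones so far. The binary tree mechanism does this with expected $\ell_\infty$ error $O(\log^2(n)/\eps)$ under pure differential privacy (DP), and $O(\log^{3/2}(n)\sqrt{\log(1/\delta)}/\eps)$ under approximate DP~\cite{JRSS23}. For many years the lower bounds stood at order $\log n$. Bairaktari, Dahl and Larsen~\cite{BDL26} proved that both upper bounds have the right dependence on $n$. The purpose of this paper is to give a short proof of their result.

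Let $A$ be the lower triangular all-ones matrix, so that $(Ax)_i=x_1+\dots+x_i$. Its dimension will be clear from context. A mechanism $M$ maps $x\in\{0,1\}^n$ to a random vector in $\R^n$, and its error is
\[
\err(M)=\max_{x\in\{0,1\}^n}\E\,\|M(x)-Ax\|_\infty .
\]

\begin{definition}[Differential Privacy \cite{DMNS06}]
The mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(x)\in S]\le e^\eps\Pr[M(x')\in S]+\delta$ whenever $S$ is measurable and $x,x'$ differ in one bit. It is $\eps$-DP, or pure DP, if this holds with $\delta=0$.
\end{definition}

The second sentences of the following theorems are Theorems 1 and 2 of~\cite{BDL26}.

\begin{theorem}\label{thm:approx}
If $0<\eps<1$, $0\le\delta\le 1/10$, $\eta=\max\{\eps,\delta\}$, and $n\eta$ exceeds a sufficiently large absolute constant, then every $(\eps,\delta)$-DP mechanism has $\err(M)=\Omega(\log^{3/2}(n\eta)/\eta)$. In particular, for $n^{-1+\Omega(1)}<\eps<1$,
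\[
\err(M)=\Omega\left(\frac{\log^{3/2}n}{\max\{\eps,\delta\}}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:pure}
If $0<\eps<1$ and $n\eps$ exceeds a sufficiently large absolute constant, then every $\eps$-DP mechanism has $\err(M)=\Omega(\log^2(n\eps)/\eps)$. In particular, for $n^{-1+\Omega(1)}<\eps<1$,
\[
\err(M)=\Omega\left(\frac{\log^2n}{\eps}\right).
\]
\end{theorem}

The mechanism may read the whole stream before answering, and its noise may depend on the input in any way.

\paragraph{Earlier Proofs.}
The proof in~\cite{BDL26} first makes the noise independent of the input and expands it in a tree basis. It predicts coefficients from the noise below grandchildren, passes to a subtree, and takes medians of three runs. It then attacks with Haar measurements for approximate DP, and with a randomized decoder inspired by~\cite{GKKMW23} for pure DP.

The simplest earlier proof we know, and the closest to ours, is by Harrison and Leeman~\cite{HL26}, who obtained the pure-DP bound concurrently with~\cite{BDL26}. They avoid the reduction to input-independent noise by flipping a random block of a random stream. They then score the leaves of a four-ary tree by clipped differences of midranges, charge the clipping loss to a telescoping potential, and bound the score once from accuracy and once from privacy. Upadhyay~\cite{Upa26} gives an exposition of an early version of that proof and suggests that an easier one should exist.

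We take our input distribution from~\cite{HL26}, along with their observation that the flipped position is independent of each of the two runs. The rest of the argument is different, as Table~\ref{tab:compare} shows. For Theorem~\ref{thm:approx} it rests on one half-page lemma, Lemma~\ref{lem:main}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & \cite{BDL26} & \cite{HL26} & This paper\\
\midrule
Starting point & oblivious noise & random flip & random flip\\
Geometry & binary tree, subtrees & four-ary tree & nested intervals\\
Role of the error & range recursion & range potential & number of rounds\\
Large local errors & median of three & clipping & no separate step\\
Use of privacy & Haar attack, decoder & threshold test on scores & one coupling\\
\bottomrule
\end{tabular}
\caption{The ingredients of the three proofs.}\label{tab:compare}
\end{table}

\paragraph{Privacy and Hereditary Discrepancy.}
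For fixed privacy parameters, any $q$ linear queries can be answered with $\ell_\infty$ error $O(\log^{3/2}q)$ times their hereditary discrepancy~\cite{NTZ13,MNT20}. Prefix sums have hereditary discrepancy $1$. As observed in~\cite{BDL26}, Theorem~\ref{thm:approx} therefore shows that this factor is best possible.

\paragraph{Overview.}
Section~\ref{sec:overview} explains the idea. Sections~\ref{sec:approx} and~\ref{sec:pure} prove Theorems~\ref{thm:approx} and~\ref{thm:pure} and can be read on their own. Appendix~\ref{app:delta}, which neither theorem needs, shows that the same argument also recovers the dependence on small $\delta$ found in~\cite{HL26}.

\section{Related Work}

\paragraph{Private Continual Counting.}
Dwork et al.~\cite{DNPR10} proved a lower bound of order $\log n$ by changing a block of bits and applying group privacy. We use blocks in the same way. Random streams were used as hard inputs in~\cite{APST25}. Lower bounds for sparse streams appear in~\cite{CLNSS24}, and for mean squared error in~\cite{HUU23,HL26}. We do not treat those two settings.

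\paragraph{Level Sets and Couplings.}
Cutting an interval along the level sets of a function and following the piece that contains a uniform point is a standard construction in probability, where that piece is called the tagged fragment~\cite{Ber02}. For a finite sequence with distinct entries, the pieces correspond to the subtrees of its Cartesian tree~\cite{Vui80}. The maximal coupling of two distributions is also standard~\cite{Lin92}. We are not aware of an earlier use of such level sets in privacy lower bounds.

\section{Proof Overview and Main Ideas}\label{sec:overview}

This section is informal, and treats $\eps$ and $\delta$ as small constants.

\paragraph{Hiding a Step.}
Choose a uniform stream and a uniform point $\xi$ on the time axis, and run the mechanism with and without the bit at $\xi$ flipped. Each of the two error vectors $z,z'$ is, on its own, independent of $\xi$. By privacy, the runs can be coupled so that with constant probability their outputs agree and the flip is from $0$ to $1$. On that event, $z'$ equals $z$ to the left of $\xi$ and equals $z+1$ to the right.

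\paragraph{Lowering a Threshold.}
Start a threshold above all entries of $z$ and lower it by one in each round. Cut the time axis wherever $z$ exceeds it, and let $I_s=(L_s,R_s)$ be the piece containing $\xi$ in round $s$. After $N=O(\err(M))$ rounds, this piece has shrunk from length $n$ to length $1$. By independence, $\xi$ is uniform in the current piece in every round. It is likewise uniform in the pieces $I'_s$ defined by $z'$.

On the coupling event, the cuts to the right of $\xi$ arrive one round earlier for $z'$ than for $z$. So $I'_s=(L_s,R_{s+1})$, and the two sequences interleave:
\[
I_0\supseteq I'_0\supseteq I_1\supseteq I'_1\supseteq\dots\supseteq I_N .
\]
Along this chain the logarithm of the length falls by $\ln n$. By symmetry it suffices to bound the part $W=\sum_r\ln(|I_r|/|I'_r|)$ that is due to the right endpoint.

\paragraph{The Pure DP Case.}
The right endpoint cannot pass $\xi$, and $\xi$ is uniform in $I_r$. So each term of $W$ is at most a standard exponential variable. Hence $W=O(N)$ with an exponential tail, which together with group privacy gives Theorem~\ref{thm:pure}.

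\paragraph{The Exponent $3/2$.}
Think of the two sequences as two observers who forecast $\ln(\xi-L_r)$. In round $r$, their forecasts differ by exactly the $r$th term of $W$. Their differences in round $r$ and all later rounds add up to $O(1)$ in expectation, by telescoping. If we delay all $N$ forecasts by a random number of rounds less than $a$, the total disagreement therefore drops from $W$ to $O(N/a)$. But forecasts are martingales, so the delay changes each observer's total by only $O(\sqrt{aN})$. Thus
\[
\ln n=O\big(N/a+\sqrt{aN}\big).
\]
Taking $a\approx N^{1/3}$ gives $N=\Omega(\log^{3/2}n)$.

\section{Formal Proof for Approximate Differential Privacy}\label{sec:approx}

We first name the two properties of the intervals that the proof uses. All our random intervals are bounded and take finitely many values.

\begin{definition}
A sequence of random intervals $I_0\supseteq I_1\supseteq\cdots$, with $I_s=(L_s,R_s)$, is \emph{fair} for a random point $\xi$ if, for every $s$, the point $\xi$ is uniform on $I_s$ conditioned on the history $H_s=(I_0,\dots,I_s)$. A second sequence $I'_s=(L'_s,R'_s)$ \emph{leads} the first on an event $\cE$ if, on $\cE$,
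\[
L'_s=L_s\quad\text{and}\quad R'_s=R_{s+1}\qquad\text{for all }s\ge0 .
\]
\end{definition}

Fairness always refers to the whole probability space, with no conditioning on $\cE$.

\paragraph{From a Mechanism to Two Fair Sequences.}
Privacy and accuracy are used only in the following lemma.

\begin{lemma}\label{lem:reduce}
Let $M$ be $(\eps,\delta)$-DP with $\alpha=\err(M)<\infty$. For an integer $1\le k\le n$, put $m=\lfloor n/k\rfloor$ and $N=\lfloor4\alpha/k\rfloor+1$. There are two sequences $I,I'$, both fair for a point $\xi$, and an event $\cE$ with
\[
\Pr[\cE]\ge\frac{e^{-k\eps}}4-\frac{k\delta}2
\]
on which $I'$ leads $I$, $|I_0|=m$ and $|I_N|=1$.
\end{lemma}

\begin{proof}
\emph{Blocks.} Given $x\in\{0,1\}^m$, repeat each bit $k$ times, pad with zeros, and run $M$. Let $P_x$ be the distribution of the answers at times $k,2k,\dots,mk$, divided by $k$. Put $B=2\alpha/k$. By Markov's inequality, the set $G_x=\{y\in\R^m:\|Ax-y\|_\infty\le B\}$ has $P_x(G_x)\ge1/2$. If $x,x'$ differ in one bit, then $k$ applications of privacy give $P_{x'}(S)\ge e^{-k\eps}P_x(S)-k\delta$ for all measurable $S$.

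\emph{Coupling.} Let $p,p'$ be the densities of $P_x,P_{x'}$ with respect to their sum. Couple $y\sim P_x$ and $y'\sim P_{x'}$ maximally, by placing the common mass $\min\{p,p'\}$ on the diagonal $y=y'$ and pairing the remaining mass independently. Then
\begin{equation}\label{eq:couple}
\Pr[y=y'\in G_x]=P_x(G_x\cap\{p\le p'\})+P_{x'}(G_x\cap\{p>p'\})\ge\frac{e^{-k\eps}}2-k\delta .
\end{equation}

\emph{A random flip.} Draw $x\in\{0,1\}^m$ and $\xi\in(0,m)\setminus\mathbb Z$ uniformly and independently. Let $x'$ be $x$ with bit $\lceil\xi\rceil$ flipped, and draw $(y,y')$ from the coupling. Set $z=Ax-y$ and $z'=Ax'-y'$. Conditioned on $\xi$, the input $x$ is uniform and $y\sim P_x$. Likewise $x'$ is uniform and $y'\sim P_{x'}$. So each of $z$ and $z'$ is independent of $\xi$.

Let $\cE$ be the event that $x_{\lceil\xi\rceil}=0$ and $y=y'\in G_x$. By~\eqref{eq:couple} it has the claimed probability. On $\cE$,
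\begin{equation}\label{eq:step}
\|z\|_\infty\le B,\qquad z'_i=z_i\ \text{ for }i<\xi,\qquad z'_i=z_i+1\ \text{ for }i>\xi .
\end{equation}

\emph{Cutting.} In round $s\ge0$, cut $(0,m)$ at every $i\in\{1,\dots,m-1\}$ with $z_i>B-s$, and let $I_s$ be the piece containing $\xi$. Define $I'_s$ in the same way from $z'$. For fixed $z$, each round refines the earlier ones, so $H_s$ reveals exactly which piece of round $s$ contains $\xi$. Since $\xi$ is independent of $z$, it is uniform on $I_s$ given $(z,H_s)$, and hence also given $H_s$. Thus $I$ is fair, and so is $I'$.

The remaining claims follow from~\eqref{eq:step}. On $\cE$, the vector $z$ makes no cut in round $0$ and makes all cuts in round $N>2B$. In round $s$, the vector $z'$ makes the round-$s$ cuts of $z$ to the left of $\xi$, and the round-$(s+1)$ cuts of $z$ to the right of $\xi$.
\end{proof}

\paragraph{Fair Sequences Shrink Slowly.}
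The next lemma is the main step.

\begin{lemma}\label{lem:main}
Let $I,I'$ be fair for $\xi$, let $I'$ lead $I$ on $\cE$, and put $W=\sum_{r=0}^{N-1}\ln(|I_r|/|I'_r|)$ for an integer $N\ge1$. Then $\E[\one_\cE W]\le4N^{2/3}$.
\end{lemma}

\begin{proof}
Given $H_r$, the relative position $U_r=(\xi-L_r)/|I_r|$ is uniform on $(0,1)$, so $\ln(1/U_r)$ has mean $1$ and variance $1$. For $s\ge r$ and $g\ge0$, define
\[
F_{r,s}=\E[\ln(\xi-L_r)\mid H_s]=\int_0^1\ln\big((1-t)L_s+tR_s-L_r\big)\,dt,
\qquad
S_g=\sum_{r=0}^{N-1}(F_{r,r+g}-F_{r,r}).
\]
Define $F'_{r,s}$ and $S'_g$ in the same way from $I'$ and its own history.

\emph{A delay changes little.} The $r$th term of $S_g$ is $D_r=\E[1+\ln U_r\mid H_{r+g}]$. It is determined by $H_{r+g}$, it satisfies $\E[D_r\mid H_r]=0$, and $\E[D_r^2]\le1$ by Jensen's inequality. Hence $\E[D_rD_q]=0$ when $|r-q|\ge g$. There are at most $2gN$ other ordered pairs $(r,q)$, and each has $\E[D_rD_q]\le1$. So $\E[S_g^2]\le2gN$. The same holds for $S'_g$, and therefore
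\begin{equation}\label{eq:variance}
\E|S'_g-S_g|\le2\sqrt{2gN}.
\end{equation}

\emph{The disagreements telescope.} On $\cE$ we have
\[
F_{r,s}-F'_{r,s}
=\int_0^1\ln\frac{(1-t)(L_s-L_r)+t(R_s-L_r)}{(1-t)(L_s-L_r)+t(R_{s+1}-L_r)}\,dt
\le\ln\frac{R_s-L_r}{R_{s+1}-L_r},
\]
because a fraction that is at least $1$ cannot grow when the same nonnegative number is added to its numerator and denominator. For $s=r$ equality holds, and the value is $\ln(|I_r|/|I'_r|)$. So on $\cE$, for every $g\ge0$,
\[
W=\sum_{r=0}^{N-1}(F_{r,r+g}-F'_{r,r+g})+S'_g-S_g
\le\sum_{r=0}^{N-1}\ln\frac{R_{r+g}-L_r}{R_{r+g+1}-L_r}+S'_g-S_g .
\]
Summing over $g=0,\dots,a-1$ gives, on $\cE$ and for every integer $a\ge1$,
\begin{equation}\label{eq:key}
aW\le\sum_{r=0}^{N-1}\ln\frac{R_r-L_r}{R_{r+a}-L_r}+\sum_{g=0}^{a-1}(S'_g-S_g).
\end{equation}

Since $R_{r+a}>\xi$, the $r$th logarithm is at most $\ln(1/U_r)$. Hence, on the whole probability space, $a\one_\cE W\le\sum_r\ln(1/U_r)+\sum_g|S'_g-S_g|$. Take expectations, apply~\eqref{eq:variance}, and choose $a=\lceil N^{1/3}\rceil$:
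\[
\E[\one_\cE W]\le\frac Na+2\sqrt{2(a-1)N}\le(1+2\sqrt2)N^{2/3}\le4N^{2/3}.\qedhere
\]
\end{proof}

\paragraph{Reflection.}
The sum $W$ accounts for the moves of the right endpoint. To account for the left endpoint, consider the sequences
\[
\widetilde I_s=-I'_s=(-R'_s,-L'_s),\qquad \widetilde I'_s=-I_{s+1}=(-R_{s+1},-L_{s+1}).
\]
Reflecting a sequence or dropping its first interval preserves fairness, so both are fair for $-\xi$. On $\cE$ we have $\widetilde I'_s=(-R'_s,-L'_{s+1})$, so $\widetilde I'$ leads $\widetilde I$. Lemma~\ref{lem:main} therefore also applies to $\widetilde W=\sum_{r=0}^{N-1}\ln(|I'_r|/|I_{r+1}|)$. For the sequences of Lemma~\ref{lem:reduce},
\begin{equation}\label{eq:total}
W+\widetilde W=\ln\frac{|I_0|}{|I_N|}=\ln m\qquad\text{on }\cE .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We may assume that $\alpha=\err(M)$ is finite. Apply Lemma~\ref{lem:reduce} with $k=\max\{1,\lfloor1/(10\eta)\rfloor\}$. Then $k\eps\le1$ and $k\delta\le1/10$, so $\Pr[\cE]\ge\frac1{4e}-\frac1{20}>\frac1{25}$. By~\eqref{eq:total} and Lemma~\ref{lem:main},
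\[
\frac{\ln m}{25}\le\E[\one_\cE W]+\E[\one_\cE\widetilde W]\le8N^{2/3}.
\]
Since $k\le1/\eta$, we have $m\ge\lfloor n\eta\rfloor$, and so $N\ge(\ln\lfloor n\eta\rfloor/200)^{3/2}$. Since $k\ge1/(20\eta)$,
\[
\alpha\ge\frac{k(N-1)}4\ge\frac{N-1}{80\eta}=\Omega\left(\frac{\log^{3/2}(n\eta)}{\eta}\right).
\]
If $\eps>n^{-1+\Omega(1)}$, then $\log(n\eta)=\Omega(\log n)$, which gives the second statement.
\end{proof}

\section{Extension to Pure Differential Privacy}\label{sec:pure}

Under pure DP we can afford longer blocks, but $\cE$ then has polynomially small probability. We therefore replace Lemma~\ref{lem:main} by a bound on an exponential moment.

\begin{lemma}\label{lem:exp}
In the setting of Lemma~\ref{lem:main}, $\E[\one_\cE\,e^{W/2}]\le2^N$.
\end{lemma}

\begin{proof}
Let $V_r=\sqrt{(R_r-L_r)/(R_{r+1}-L_r)}$, so that $e^{W/2}=V_0\cdots V_{N-1}$ on $\cE$. The factor $V_r$ is determined by $H_{r+1}$, and $V_r\le U_r^{-1/2}$ because $R_{r+1}>\xi$. Hence $\E[V_r\mid H_r]\le\int_0^1t^{-1/2}\,dt=2$. Removing the factors one at a time, starting from the last, gives $\E[V_0\cdots V_{N-1}]\le2^N$.
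\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Assume again that $\alpha=\err(M)$ is finite. Let $\lambda=\ln(n\eps)$, which is large, and apply Lemma~\ref{lem:reduce} with $k=\lfloor\lambda/(8\eps)\rfloor\ge\lambda/(16\eps)$. Then $\Pr[\cE]\ge e^{-\lambda/8}/4$. Also $n/k\ge8e^\lambda/\lambda\ge2e^{3\lambda/4}$, so $m\ge e^{3\lambda/4}$. By~\eqref{eq:total}, Cauchy--Schwarz, and Lemma~\ref{lem:exp} applied to both $W$ and $\widetilde W$,
\[
\frac{e^{\lambda/16}}4\le m^{1/4}\Pr[\cE]=\E\big[\one_\cE\,e^{W/4}e^{\widetilde W/4}\big]\le2^N .
\]
Thus $N\ge\lambda/16-2$, and $\alpha\ge k(N-1)/4=\Omega(\lambda^2/\eps)$. If $\eps>n^{-1+\Omega(1)}$, then $\lambda=\Omega(\log n)$.
\end{proof}

\appendix
\section{The Dependence on Small $\delta$}\label{app:delta}

Inequality~\eqref{eq:key} also yields the following bound of Harrison and Leeman, which interpolates between Theorems~\ref{thm:approx} and~\ref{thm:pure}.

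\begin{theorem}[\cite{HL26}]
Let $0<\eps<1$, $\delta>0$, $\lambda=\ln(n\eps)$ and $\kappa=\min\{\lambda,\ln(\eps/\delta)\}$. If $\kappa$ exceeds a sufficiently large absolute constant, then every $(\eps,\delta)$-DP mechanism has $\err(M)=\Omega(\lambda^{3/2}\sqrt\kappa/\eps)$.
\end{theorem}

\begin{proof}
Assume that the error is finite. Apply Lemma~\ref{lem:reduce} with $k=\lfloor\kappa/(64\eps)\rfloor$, and put $K=\kappa/32$. Then $\Pr[\cE]\ge\frac14e^{-\kappa/64}-\frac{\kappa}{128}e^{-\kappa}\ge e^{-K}$. Since $k\le\lambda/(8\eps)$, we have $\ln m\ge3\lambda/4$ as in Section~\ref{sec:pure}.

We use the notation from the proof of Lemma~\ref{lem:main}. The $r$th logarithm in~\eqref{eq:key} is determined by $H_{r+a}$ and is at most $\ln(1/U_r)$. It is therefore at most $\E[\ln(1/U_r)\mid H_{r+a}]$, and these conditional expectations sum to $N-S_a$. Since $S_0=S'_0=0$, on $\cE$ we get
\begin{equation}\label{eq:key2}
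aW\le N-S_a+\sum_{g=1}^{a-1}(S'_g-S_g).
\end{equation}

Fix $g\le a$, and let $T$ be the sum of the terms $D_r$ of $S_g$ with $r$ in one residue class modulo $a$. For $|t|\le1/2$, Jensen's inequality gives
\[
\E[e^{tD_r}\mid H_r]\le\E[e^{t(1+\ln U_r)}\mid H_r]=\frac{e^t}{1+t}\le e^{t^2}.
\]
As $D_r$ is determined by $H_{r+a}$, it follows that $\E[e^{tT}]\le e^{t^2\lceil N/a\rceil}$. By Jensen's inequality again,
\[
t\,\E[T\mid\cE]\le\ln\E[e^{tT}\mid\cE]\le t^2\lceil N/a\rceil+K .
\]
Taking $t=\pm1/(2a)$ and summing over the $a$ classes gives $|\E[S_g\mid\cE]|\le\frac12\lceil N/a\rceil+2a^2K$. The same holds for $S'_g$.

There are fewer than $2a$ such sums in~\eqref{eq:key2}, so $\E[W\mid\cE]\le2N/a+1+4a^2K$. By reflection the same bound holds for $\widetilde W$, and~\eqref{eq:total} gives
\[
3\lambda/4\le\ln m\le4N/a+2+8a^2K .
\]
For $a=\lfloor\sqrt{\lambda/\kappa}\rfloor\ge1$, the last term is at most $\lambda/4$. Hence $N\ge a(\lambda/8-1/2)$, and $\err(M)\ge k(N-1)/4=\Omega(\lambda^{3/2}\sqrt\kappa/\eps)$.
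\end{proof}

\end{document}
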